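# STRONG CONVERGENCE WITH A NEAR-OPTIMAL NUMBER OF LINEAR MINIMIZATIONS FOR EQUILIBRIUM PROBLEMS THAT ARE LIPSCHITZ AND PSEUDOMONOTONE NEAR A BOUNDED FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a bounded closed convex set $C$ in a real Hilbert space. On a uniform neighbourhood of $C$, the bifunction is assumed to be pseudomonotone, to be convex and lower semicontinuous in its second variable, and to have a Hausdorff Lipschitz diagonal subdifferential. We construct an algorithm that accesses $C$ only by minimizing linear functions. It finds a feasible point with equilibrium gap at most $\varepsilon$ after $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ linear minimizations, independently of the dimension. In infinite dimensions, no deterministic method can improve the exponent $2$. Under a weak closedness condition, the same iterates converge strongly to the solution nearest to the starting point. The number of subgradient evaluations is polynomial in $1/\varepsilon$ but much larger, and is not claimed to be optimal. The results carry over to multivalued variational inequalities with convex weakly compact values.

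*2020 Mathematics Subject Classification.* 65K15, 47J25, 90C33, 90C60.

*Key words and phrases.* Equilibrium problem, multivalued variational inequality, pseudomonotone, linear minimization oracle, strong convergence, oracle complexity.

## 1. Introduction

Throughout, $\mathrm H$ is a real Hilbert space and $C\subset \mathrm H$ is nonempty, closed and convex. For a real bifunction $f$ with $f(x,x)=0$, we consider the equilibrium problem

$$(EPs)\qquad \text{Find } p\in C \text{ such that } f(p,y)\ge 0\quad\forall y\in C.$$

Its solution set is written $Sol(EPs)$. The accuracy of a point $x\in C$ is measured by

$$\operatorname{Gap}(x):=\sup_{y\in C}\,\bigl(-f(x,y)\bigr),$$

which is nonnegative and vanishes exactly at the solutions. On a set $U$, the bifunction is called

- (C$_1$) *monotone*, if $f(x,y)+f(y,x)\le 0$ for all $x,y\in U$;
- (C$_2$) *pseudomonotone*, if $f(x,y)\ge0$ implies $f(y,x)\le 0$ for all $x,y\in U$.

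The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality

$$(VIPs)\qquad \text{Find } p\in C \text{ such that } \langle F(p),y-p\rangle\ge 0\quad\forall y\in C.$$

When $C$ is complicated, the operations involving $C$ dominate the cost of solving these problems, and much work has gone into making them cheaper. Korpelevich's method [16] projects onto $C$ twice per iteration. Tseng [18] and Censor, Gibali and Reich [3] need one such projection. Khoa and Thang [14] need only one *approximate projection*, namely a point $y^k\in C$ with

$$\langle y^k-\bar x^k+\lambda_ku^k,\;x-y^k\rangle\ge-\epsilon_k\quad\forall x\in C,\qquad \sum_k\epsilon_k<\infty, \tag{1}$$

where $u^k$ is a subgradient of $f(\bar x^k,\cdot)$ at $\bar x^k$. Their main result [14, Theorem 3.7] treats a solvable pseudomonotone problem whose bifunction is weakly upper semicontinuous in the first variable and has a Hausdorff Lipschitz diagonal subdifferential. It gives strong convergence to $P_{Sol(EPs)}(x^0)$, without a rate. Recent strongly convergent methods for nonmonotone problems still project onto subsets of $C$ [7].

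Even checking (1) requires minimizing a linear function over $C$. For bounded $C$, the Frank–Wolfe method produces a point satisfying (1) with $O(1/\epsilon_k)$ such minimizations [12]. It is therefore natural to ask how many *linear minimizations* are needed to solve the whole problem.

For monotone variational inequalities with suitable structure, $O(\varepsilon^{-2})$ linear minimizations suffice to make the weaker dual gap $\sup_{y\in C}\langle F(y),x-y\rangle$ at most $\varepsilon$ [11, 13]. These results average the iterates and rely on monotonicity. The strongly convergent projection-free method of [5] also assumes monotonicity, and it uses an oracle that approximately solves the maximization problem defining the dual gap. For pseudomonotone operators, convergence with Frank–Wolfe projections is proved in [6], and Dang and Lan [4] obtain the bound $O(\varepsilon^{-2})$ with *exact* projections. Computing each of these projections to tolerance $\varepsilon^2$ leads to an estimate of order $\varepsilon^{-4}$ linear minimizations. We know of no better published dimension-free estimate for pseudomonotone problems on general convex sets.

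Our aim is to lower this exponent to its optimal value while keeping the conclusion of [14, Theorem 3.7]. Theorem 3.9 provides a sequence in $C$ with the following properties.

1. It is computed without any exact or approximate projection onto $C$.
2. It reaches $\operatorname{Gap}\le\varepsilon$ after $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ linear minimizations in total. Up to logarithms, this is the Frank–Wolfe bound for a *single* approximate projection with tolerance $\varepsilon^2$.
3. It converges strongly to $P_{Sol(EPs)}(x^0)$ under a closedness condition that is implied by the weak upper semicontinuity assumed in [14].

The theorem does not contain [14, Theorem 3.7] as a special case. We take $C$ bounded, so that linear minimization makes sense. We also impose the assumptions on $f$ on a uniform neighbourhood of $C$, which may be arbitrarily thin. (In [14, Theorem 4.2], pseudomonotonicity is imposed on all of $\mathrm H$.) Finally, we pay for the saving with $O(\varepsilon^{-10}\log^{13}(1/\varepsilon))$ subgradient steps that do not involve $C$. Thus the result determines how much access to $C$ is needed, and makes no claim about running time.

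Several tools are borrowed. Half-spaces containing $C$ are used as in [3]. Our innermost procedure aggregates cuts in the spirit of Konnov's combined relaxation methods [15]. The averaging step is of Frank–Wolfe type [9], and the anchoring is due to Halpern [10].

The new step is Lemma 3.7. We enlarge $C$ by a nested family of balls whose radii double. Either consecutive approximate solutions have nearly the same displacement from $C$, or a convex combination of the two already has the accuracy we need. This is a geometric counterpart of Allen-Zhu's recursive regularization [1]. We regularize the set because adding a regularizer to the operator can destroy pseudomonotonicity.

Section 2 collects standard facts. Section 3 contains the algorithm and the main theorem, and Section 4 treats multivalued variational inequalities. Section 5 gives an example showing that the exponent $2$ is optimal.

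## 2. Preliminaries

We write $B(c,\rho)$ for the closed ball with centre $c$ and radius $\rho$, $P_Q$ for the metric projection onto a closed convex set $Q$, and $d_H$ for the Hausdorff distance. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

**Definition.** A mapping $F:U\to2^{\mathrm H}$ is called

(i) *pseudomonotone on* $U$, if for all $x,z\in U$, $u\in F(x)$ and $v\in F(z)$,
$$\langle u,z-x\rangle\ge0\ \Longrightarrow\ \langle v,x-z\rangle\le0; \tag{2}$$

(ii) *$L$-Lipschitz on* $U$, if $d_H(F(x),F(z))\le L\|x-z\|$ for all $x,z\in U$.

The first three lemmas are standard; see [2].

**Lemma 2.1.** *For $a,b\in\mathrm H$ and $\mu\in[0,1]$,*
$$\|(1-\mu)a+\mu b\|^2=(1-\mu)\|a\|^2+\mu\|b\|^2-\mu(1-\mu)\|a-b\|^2 .$$

**Lemma 2.2.** *If $Q$ is closed and convex, $z\in Q$ and $x\in\mathrm H$, then*
$$\|P_Q(x)-z\|^2\le\|x-z\|^2-\|x-P_Q(x)\|^2 .$$

**Lemma 2.3.** *A finite, convex, lower semicontinuous function on an open convex subset of $\mathrm H$ is continuous. Its subdifferential at each point is nonempty, convex and weakly compact.*

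**Lemma 2.4** ([8])**.** *Let $Q\subset\mathrm H$ be nonempty, and let $K(z)$, $z\in Q$, be weakly compact sets. Suppose that $\operatorname{conv}\{z_1,\dots,z_n\}\subset\bigcup_iK(z_i)$ for every finite subset $\{z_1,\dots,z_n\}$ of $Q$. Then $\bigcap_{z\in Q}K(z)\ne\emptyset$.*

**Lemma 2.5.** *Let $\gamma_t=2/(t+2)$, and let real numbers $\xi_t$ satisfy $\xi_{t+1}\le(1-\gamma_t)\xi_t+4\gamma_t^2$ for $t\ge0$. Then $\xi_t\le16/(t+2)$ for $t\ge1$.*

*Proof.* Since $\gamma_0=1$, we have $\xi_1\le4$. If the bound holds for $t$, then $\xi_{t+1}\le16(t+1)/(t+2)^2\le16/(t+3)$. □

## 3. Algorithm for equilibrium problem

In this section $C$ is bounded. After a change of scale we may assume that
$$\operatorname{diam}C\le1 .$$
Fix $r>0$, put $U:=\{x\in\mathrm H:\operatorname{dist}(x,C)<r\}$, and let $f:U\times U\to\mathbb R$. The diagonal subdifferential of $f$ is
$$F(x):=\{u\in\mathrm H:\ \langle u,z-x\rangle\le f(x,z)\ \ \forall z\in U\}.$$
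We use the following assumptions.

$\mathcal T_1$. $f(x,x)=0$ for $x\in U$, and $f$ is pseudomonotone on $U$.

$\mathcal T_2$. $f(x,\cdot)$ is convex and lower semicontinuous on $U$ for every $x\in U$.

$\mathcal T_3$. $F$ is $L$-Lipschitz on $U$, where $L>0$.

$\mathcal T_4$. If $x^k\in C$, $x^k\rightharpoonup\bar x$, $u^k\in F(x^k)$ and $u^k\to0$, then $\bar x\in Sol(EPs)$.

*Remark 3.1.* (i) Assume $\mathcal T_1$–$\mathcal T_3$. The values of $F$ are nonempty, convex and weakly compact by Lemma 2.3. Hence, for $x,z\in U$,
$$\text{for each } u\in F(x) \text{ there is } v\in F(z) \text{ with } \|u-v\|\le L\|x-z\|. \tag{3}$$
In particular, $G:=\sup\{\|u\|:u\in F(x),\ x\in C\}$ is finite. Moreover, $F$ satisfies (2). Indeed, $\langle u,z-x\rangle\ge0$ gives $f(x,z)\ge0$, and then $\langle v,x-z\rangle\le f(z,x)\le0$.

(ii) Assumption $\mathcal T_4$ is used only for strong convergence. It holds if $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$, as in [14], because $f(x^k,y)\ge\langle u^k,y-x^k\rangle\to0$. In finite dimensions it follows from (3).

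The set $C$ is accessed only through the following operation. Given $w\in\mathrm H$ and $\delta\ge0$, a **linear step** returns an arbitrary point $s=S(w,\delta)\in C$ such that
$$\langle w,s-z\rangle\le\delta\|w\|\quad\forall z\in C. \tag{4}$$

The algorithm is built from three procedures. They share a centre $c\in C$, a radius $\rho$ and an integer $J\ge1$, subject to
$$0<\rho\le\min\Big\{\frac12,\frac r2\Big\},\qquad \sigma:=2^{-J},\qquad \delta:=\frac{\sigma^2}8,\qquad \eta:=8J\sigma\le\frac{\rho^3}{512}. \tag{5}$$
Put $X:=B(c,\rho)$. Then $\operatorname{diam}X\le1$, $\delta\le1/4$ and $B(c,\rho+2\delta)\subset U$.

The first procedure works on a simple set and uses no linear step.

**Procedure A.** Data: a closed convex set $Q$ with $c\in Q\subset X$. Output: a point of $Q$. Start with $b=c$, and put $n=\delta^{-2}$.

*Step a.* Put $a^1=b$. For $i=1,\dots,n$, take any $u^i\in F(a^i)$. If $u^i=0$, return $a^i$. Otherwise set
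$$h^i=u^i/\|u^i\|,\qquad a^{i+1}=P_{Q\cap B(b,\delta)}(a^i-\delta^2h^i).$$

*Step b.* Define $\ell(z)=\frac1n\sum_{i=1}^n\langle h^i,z-a^i\rangle$ and $b^+=P_{Q\cap\{\ell\le0\}}(b)$. If $\|b^+-b\|\le\delta/2$, return $b$. Otherwise replace $b$ by $b^+$ and go to Step a.

The second procedure treats the enlarged set $C+E$, where $E$ is a ball.

**Procedure B.** Data: a ball $E=B(o,R)$ with $0\in E$ and $0<R\le1$. Output: a pair in $X\times C$. Start with $\bar y^0=\bar s^0=c$, and put $T=32\sigma^{-2}$. Perform Steps a and b for $t=0,\dots,T-1$, and return $(\bar y^T,\bar s^T)$.

*Step a.* Set $w^t=\bar y^t-\bar s^t-o$, $\ s^t=S(-w^t,\delta)$ and
$$W_t=\{z\in\mathrm H:\ \langle w^t,z-s^t-o\rangle\le(R+\delta)\|w^t\|\}.$$

*Step b.* Let $q^t$ be the output of Procedure A for $Q=X\cap W_t$. With $\gamma_t=2/(t+2)$, set
$$(\bar y^{t+1},\bar s^{t+1})=(1-\gamma_t)(\bar y^t,\bar s^t)+\gamma_t(q^t,s^t).$$

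The third procedure chooses the balls.

**Procedure C.** Data: $c,\rho,J$ satisfying (5). Output: a point of $C$.

*Step a.* Put $E_0=B(0,\sigma)$. Let $(y_0,x_0)$ be the output of Procedure B for $E_0$. Set $e_0=y_0-x_0$ and $j=0$.

*Step b.* Put $E_{j+1}=\{2e-P_{E_j}(e_j):e\in E_j\}$. Let $(y_{j+1},x_{j+1})$ be the output of Procedure B for $E_{j+1}$. Set
$$e_{j+1}=y_{j+1}-x_{j+1},\qquad \lambda_j=\|e_{j+1}-e_j\|.$$

*Step c.* If $\lambda_j>6\sigma$, return $x_j+\frac{2\sigma}{\lambda_j}(x_{j+1}-x_j)$. Otherwise increase $j$ by one. If now $j=J$, return $x_J$; if not, go to Step b.

**Algorithm 3.2.** Choose $x^0\in C$, put $m_0=\lceil\max\{2,2/r\}\rceil$, and set $k=1$.

**Step 1.** Put
$$m=m_0+\lfloor\log_2k\rfloor,\qquad \rho=1/m,\qquad \beta=\rho^2/4,\qquad \tau=2^{-k}.$$
Let $J$ be the least positive integer with $2^{12}m^3J2^{-J}\le\tau$. Define $\sigma,\delta,\eta$ as in (5), and set $c^0=x^0$.

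**Step 2.** For $i=0,\dots,6m^4-1$, do the following. Let $\hat x^i$ be the output of Procedure C for $(c^i,\rho,J)$. Take any $\hat u^i\in F(\hat x^i)$, and let $\hat s^i=S(\hat u^i,\delta)$. Call the index $i$ *accepted* if
$$\langle\hat u^i,\hat x^i-\hat s^i\rangle\le\tau(\|\hat u^i\|+L).$$
Set
$$c^{i+1}=\beta x^0+(1-\beta)z^i,\qquad\text{where } z^i=\begin{cases}c^i,& \text{if } i \text{ is accepted},\\ \hat x^i,&\text{otherwise}.\end{cases}$$

**Step 3.** Among the accepted indices choose one that minimizes $\|\hat x^i-x^0\|$, and set $(x^k,u^k)=(\hat x^i,\hat u^i)$.

**Step 4.** Increase $k$ by one and go to Step 1.

*Remark 3.3.* (i) The choice of $J$ says that $512\eta/\rho^3\le\tau$. Hence (5) holds, and $\delta\le\tau$. All centres $c^i$ lie in $C$ by convexity.

(ii) Every projection in the algorithm is onto an intersection of at most three explicitly given balls and half-spaces. Subgradients may be chosen arbitrarily, whereas [14] requires each second subgradient to be close to the first.

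(iii) One approximate projection of type (1), with any tolerance $\epsilon$, can serve as a linear step. Indeed, if $s\in C$ and $\langle s-x^0+\lambda w,z-s\rangle\ge-\epsilon$ for all $z\in C$, then $\langle w,s-z\rangle\le(1+\epsilon)/\lambda$. For $w\ne0$ and $\delta>0$, this gives (4) when $\lambda$ is large enough.

Lemmas 3.4–3.8 assume $\mathcal T_1$–$\mathcal T_3$, together with (5) wherever the procedures occur. The first is the classical Minty description of the solution set.

**Lemma 3.4.** *For a nonempty closed convex set $Q\subset U$, let*
$$Q^*:=\{q\in Q:\ \langle v,q-z\rangle\le0\ \ \forall z\in Q,\ v\in F(z)\}.$$
*Then $Q^*$ is nonempty, closed and convex. Moreover, $C^*=Sol(EPs)$.*

*Proof.* The set $Q$ is bounded, so the convex sets
$$K(z)=\{y\in Q:\langle v,y-z\rangle\le0\ \ \forall v\in F(z)\},\qquad z\in Q,$$
are weakly compact. Let $y$ be a convex combination of $z_1,\dots,z_n\in Q$, and let $u\in F(y)$. Then $\langle u,z_i-y\rangle\ge0$ for some $i$, and $y\in K(z_i)$ by (2). Lemma 2.4 now gives the first assertion.

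If $p\in Sol(EPs)$, $z\in C$ and $v\in F(z)$, then $\langle v,p-z\rangle\le f(z,p)\le0$. Thus $p\in C^*$. Conversely, let $p\in C^*$, $y\in C$ and $t\in(0,1)$. Every $v\in F(p+t(y-p))$ satisfies $\langle v,y-p\rangle\ge0$. By (3), there is $u\in F(p)$ with $\|u-v\|\le Lt$. Hence $f(p,y)\ge\langle u,y-p\rangle\ge-Lt$, and we let $t\to0$. □

For any $Q\subset\mathrm H$, define
$$\mathcal M(Q):=\{y\in X:\ \langle v,y-z\rangle\le3\delta(\|v\|+L)\ \ \forall z\in Q\cap X,\ v\in F(z)\}.$$
Two properties are immediate:
$$\mathcal M(Q)\text{ is convex},\qquad Q\subset Q'\ \Longrightarrow\ \mathcal M(Q')\subset\mathcal M(Q). \tag{6}$$

**Lemma 3.5.** *Procedure A stops after at most $5\delta^{-4}$ subgradient evaluations and returns a point of $Q\cap\mathcal M(Q)$.*

*Proof.* Fix $q\in Q^*$. In every pass we have $\ell(q)\le0$, so $b^+$ is well defined. By Lemma 2.2, each pass that does not stop decreases $\|b-q\|^2$ by at least $\delta^2/4$. There are therefore at most $4\delta^{-2}+1$ passes, each with at most $\delta^{-2}$ evaluations.

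If the procedure stops with $u^i=0$, then $a^i\in\mathcal M(Q)$ by (2). Suppose that it stops in Step b. For $z\in Q\cap B(b,\delta)$, Lemma 2.2 gives
$$\|a^{i+1}-z\|^2\le\|a^i-z\|^2+2\delta^2\langle h^i,z-a^i\rangle+\delta^4 .$$
Summing over $i$ and using $n\delta^2=1$, we obtain $\ell(z)\ge-\delta^2$.

Now let $z\in Q$ be arbitrary. The point $b^++\frac\delta2(z-b^+)$ belongs to $Q\cap B(b,\delta)$, and $\ell(b^+)\le0$. Since $\ell$ is affine, it follows that $\frac\delta2\ell(z)\ge-\delta^2$. Hence $\langle h^i,z-a^i\rangle\ge-2\delta$ for some $i$.

Put $z'=z+2\delta h^i\in U$, so that $\langle u^i,z'-a^i\rangle\ge0$. Given $v\in F(z)$, choose $v'\in F(z')$ with $\|v-v'\|\le2L\delta$. By (2), $\langle v',a^i-z'\rangle\le0$. Consequently,
$$\begin{aligned}\langle v,b-z\rangle&\le\langle v,b-a^i\rangle+\langle v,z'-z\rangle+\langle v-v',a^i-z'\rangle\\&\le3\delta\|v\|+2L\delta(1+2\delta)\le3\delta(\|v\|+L).\end{aligned}$$
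Thus $b\in\mathcal M(Q)$. □

**Lemma 3.6.** *Procedure B is well defined, and its output $(y,x)$ satisfies*
$$x\in C,\qquad y\in\mathcal M(C+E),\qquad \operatorname{dist}(y-x,E)\le\frac{\sigma^2}{2R}.$$

*Proof.* For $z\in C$ and $e\in E$, inequality (4) gives
$$\langle w^t,z+e-s^t-o\rangle=\langle w^t,z-s^t\rangle+\langle w^t,e-o\rangle\le(\delta+R)\|w^t\|.$$
Hence $c\in C\subset C+E\subset W_t$, and Procedure A applies. By Lemma 3.5 and (6), $q^t\in\mathcal M(W_t)\subset\mathcal M(C+E)$. Since $\gamma_0=1$, the point $y$ is a convex combination of the $q^t$, and so $y\in\mathcal M(C+E)$. Likewise $x\in C$.

Put $g^t=q^t-s^t-o$. Then $w^{t+1}=w^t+\gamma_t(g^t-w^t)$ and
$$\|g^t-w^t\|\le\|q^t-\bar y^t\|+\|s^t-\bar s^t\|\le2 .$$
Because $q^t\in W_t$, we also have
$$2\langle w^t,g^t\rangle\le2(R+\delta)\|w^t\|\le(R+\delta)^2+\|w^t\|^2 .$$
Expanding $\|w^{t+1}\|^2$ shows that $\xi_t=\|w^t\|^2-(R+\delta)^2$ satisfies $\xi_{t+1}\le(1-\gamma_t)\xi_t+4\gamma_t^2$. By Lemma 2.5 and $R\le1$,
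$$\|y-x-o\|^2\le R^2+3\delta+\frac{16}{T+2}\le R^2+\sigma^2\le\Big(R+\frac{\sigma^2}{2R}\Big)^2 .$$
This proves the distance estimate. □

A large ball thus gives the high accuracy $\sigma^2$ relative to $C+E$, while a small ball keeps $y$ close to $C$. The next lemma shows that Procedure C achieves both at once.

**Lemma 3.7.** *Procedure C uses at most $32(J+1)4^J$ linear steps. Its output $x\in C$ satisfies $\|x-c\|\le\rho+\eta$ and*
$$\langle u,x-z\rangle\le2\eta(\|u\|+L)\qquad\forall u\in F(x),\ z\in C\cap B(c,\rho-\eta). \tag{7}$$

*Proof.* The set $E_{j+1}$ is the image of $E_j$ under a homothety of ratio $2$ whose centre lies in $E_j$. Therefore $0\in E_j\subset E_{j+1}$, and $E_j$ is a ball of radius $R_j=2^j\sigma\in[\sigma,1]$ for $0\le j\le J$. So Procedure B applies, and it is called at most $J+1$ times. Lemma 3.6 gives
$$y_j\in\mathcal M(C+E_j),\qquad\operatorname{dist}(e_j,E_j)\le\frac{\sigma^2}{2R_j},\qquad\|e_0\|\le2\sigma. \tag{8}$$

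We claim that there are a ball $E\ni0$ and a point $y$ such that
$$y\in\mathcal M(C+E),\qquad\operatorname{dist}(y-x,E)\le\sigma^2,\qquad\|y-x\|\le\eta. \tag{9}$$

If $\lambda_j\le6\sigma$ for all $j<J$, then $x=x_J$ and $\|e_J\|\le(2+6J)\sigma\le\eta$. Since $R_J=1$, (9) holds with $y=y_J$ and $E=E_J$.

Otherwise, let $j<J$ be the first index with $\lambda:=\lambda_j>6\sigma$. Take
$$E=E_j=B(o,R),\qquad y=y_j+\frac{2\sigma}\lambda(y_{j+1}-y_j).$$
By (6) and (8), both $y_j$ and $y_{j+1}$ belong to $\mathcal M(C+E)$, and hence so does $y$. The vector $e=y-x$ satisfies $\|e-e_j\|=2\sigma$, so $\|e\|\le(4+6j)\sigma\le\eta$.

It remains to show that $e\in E$. By the definition of $E_{j+1}$, the midpoint of $P_{E_j}(e_j)$ and $P_{E_{j+1}}(e_{j+1})$ belongs to $E$. In view of (8), both $e_j$ and $e':=\frac12(e_j+e_{j+1})$ are within distance $\sigma^2/(2R)$ of $E$. As $R\ge\sigma$, this gives
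$$\max\{\|e_j-o\|^2,\|e'-o\|^2\}\le R^2+2\sigma^2 .$$
We have $e=(1-\mu)e_j+\mu e'$ with $\mu=4\sigma/\lambda\in(0,1)$, and $\|e_j-e'\|=\lambda/2$. By Lemma 2.1,
$$\|e-o\|^2\le R^2+2\sigma^2-\mu(1-\mu)\frac{\lambda^2}4=R^2+2\sigma^2-\sigma(\lambda-4\sigma)\le R^2 .$$
Thus $e\in E$, and (9) is proved. Since $y\in X$, it follows that $\|x-c\|\le\rho+\eta$.

To prove (7), fix $u$ and $z$ as in (7), and write $K=\|u\|+L$. Put
$$\tilde y=x+P_E(y-x),\qquad\tilde z=(1-\sigma)\tilde y+\sigma z .$$
Then $\|\tilde y-y\|\le\sigma^2$. The points $\tilde y$ and $z$ belong to the convex set $C+E$, so $\tilde z\in C+E$. Also $\tilde z\in X$, because
$$\|\tilde z-c\|\le(1-\sigma)(\rho+\sigma^2)+\sigma(\rho-\sigma)\le\rho .$$
From the identity
$$y-\tilde z=\sigma(y-z)+(1-\sigma)(y-\tilde y) \tag{10}$$
and $\|y-z\|\le1$, we get $\|\tilde z-x\|\le\eta+2\sigma\le1$. Choose $v\in F(\tilde z)$ with $\|v-u\|\le L(\eta+2\sigma)$. Then $\|v\|\le K$. By (9) and (10),
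$$\sigma\langle v,y-z\rangle\le3\delta(\|v\|+L)+\sigma^2\|v\|\le2\sigma^2K .$$
Therefore
$$\begin{aligned}\langle u,x-z\rangle&=\langle u,x-y\rangle+\langle u-v,y-z\rangle+\langle v,y-z\rangle\\&\le\eta\|u\|+L(\eta+2\sigma)+2\sigma K\le(\eta+4\sigma)K\le2\eta K,\end{aligned}$$
which is (7). □

Inequality (7) is local. If the corresponding global inequality fails by a sufficient margin, then $x$ is closer than $c$ to every solution.

**Lemma 3.8.** *Let $x$ be the output of Procedure C, let $u\in F(x)$, and let $\tau\ge512\eta/\rho^3$. If $\langle u,x-s\rangle>\tau(\|u\|+L)$ for some $s\in C$, then*
$$\|x-p\|^2\le\|c-p\|^2-\frac{\rho^2}2\qquad\forall p\in Sol(EPs).$$

*Proof.* Put $\theta=\rho^2/8$, $\alpha=\rho/32$ and $h=(1-\alpha)p+\alpha s-x$. Then $\|h\|\le1$ and $z:=x+\theta h\in C$. Lemma 3.4 gives $\langle u,x-p\rangle\ge0$, so
$$\langle u,x-z\rangle>\theta\alpha\tau(\|u\|+L)\ge2\eta(\|u\|+L).$$
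By (7), $\|z-c\|>\rho-\eta$. Together with (5), this yields
$$\|x-c\|^2\ge(\rho-\eta-\theta)^2\ge\Big(1-\frac1{2048}-\frac1{16}\Big)^2\rho^2\ge\frac78\rho^2 .$$
Since $\|x-c\|\le\rho+\eta$, we also have
$$2\theta\langle x-c,h\rangle=\|z-c\|^2-\|x-c\|^2-\theta^2\|h\|^2\ge-4\rho\eta-\theta^2 .$$
Using $p-x=h+\alpha(p-s)$ and $\|x-c\|\le2\rho$, we obtain
$$2\langle x-c,p-x\rangle\ge-\frac{4\rho\eta}\theta-\theta-4\alpha\rho\ge-\Big(\frac1{16}+\frac18+\frac18\Big)\rho^2 .$$
Hence
$$\|c-p\|^2-\|x-p\|^2=\|x-c\|^2+2\langle x-c,p-x\rangle\ge\frac9{16}\rho^2,$$
and the lemma follows. □

We can now prove the main result.

**Theorem 3.9.** *Let $\operatorname{diam}C\le1$, and let $f$ satisfy $\mathcal T_1$–$\mathcal T_3$ on the $r$-neighbourhood $U$ of $C$. Put $p=P_{Sol(EPs)}(x^0)$. Then Algorithm 3.2 is well defined, and the following assertions hold.*

(i) *For every $k\ge1$, we have $x^k\in C$, $u^k\in F(x^k)$ and*
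$$\operatorname{Gap}(x^k)\le\max_{z\in C}\langle u^k,x^k-z\rangle\le2^{1-k}(G+L),$$
$$\|x^k-x^0\|\le\|p-x^0\|+\frac3{m_0+\lfloor\log_2k\rfloor}.$$

(ii) *The first $k$ iterations use $O(k^44^k)$ linear steps and $O(k^{13}2^{10k})$ subgradients. In particular, for $\varepsilon\in(0,1/2]$, the accuracy $\operatorname{Gap}(x^k)\le\varepsilon(G+L)$ is reached after*
$$O\big(\varepsilon^{-2}\log^4(1/\varepsilon)\big)$$
*linear steps. The implied constants depend only on $r$.*

(iii) *If $\mathcal T_4$ also holds, then $x^k\to p$ strongly.*

*Proof.* The point $p$ exists by Lemma 3.4. Write $d=\|p-x^0\|\le1$.

(i) Fix $k$. We show that some accepted index $i$ satisfies $\|c^i-x^0\|\le d+\rho$. Suppose that none does, and put $\xi_i=\|c^i-p\|^2$. By Lemma 2.1,
$$\xi_{i+1}=\beta d^2+(1-\beta)\|z^i-p\|^2-\beta(1-\beta)\|z^i-x^0\|^2 .$$
If $i$ is not accepted, then Lemma 3.8 gives
$$\xi_{i+1}\le\beta+\xi_i-\rho^2/2=\xi_i-\beta\le\xi_i-3\beta^2 .$$
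If $i$ is accepted, then $z^i=c^i$ and $d^2+4\beta<\|c^i-x^0\|^2\le1$. Therefore
$$\xi_{i+1}\le\xi_i+\beta\big(d^2-\|c^i-x^0\|^2+\beta\big)\le\xi_i-3\beta^2 .$$
After $6m^4$ steps we obtain $\xi_{6m^4}\le1-18m^4\beta^2=-1/8$, a contradiction.

Thus Step 3 is well defined. By Lemma 3.7,
$$\|x^k-x^0\|\le d+2\rho+\eta\le d+3\rho .$$
The acceptance test and (4) give, for every $z\in C$,
$$-f(x^k,z)\le\langle u^k,x^k-z\rangle\le(\tau+\delta)(\|u^k\|+L)\le2\tau(G+L).$$
This proves (i).

(ii) In iteration $k$ we have $J\ge2$, and the minimality of $J$ implies
$$2^J\le2^{13+k}m^3J. \tag{11}$$
Since $J\le2^{1+J/2}$, it follows that $J\le28+2k+6\log_2m=O(k)$. Every fixed power of $m$ is also $O(k)$, with a constant depending only on $r$ and the power.

By Lemma 3.7 and (11), the number of linear steps in iteration $k$ is at most
$$6m^4\big(32(J+1)4^J+1\big)=O(m^{10}J^34^k)=O(k^44^k).$$
By Lemma 3.5, the number of subgradients per linear step is at most
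$$5\delta^{-4}=O(2^{8J})=O(m^{24}J^82^{8k})=O(k^92^{8k}).$$
Summing over the iterations gives both totals. For the last statement, take $k=\lceil\log_2(2/\varepsilon)\rceil$.

(iii) Put $\Gamma_k=\max_{z\in C}\langle u^k,x^k-z\rangle$, so that $0\le\Gamma_k\to0$. Let $\bar x\in C$ be the weak limit of a subsequence of $\{x^k\}$. We claim that $\bar x\in Sol(EPs)$.

If $u^k\to0$ along a further subsequence, the claim is $\mathcal T_4$. Otherwise we may assume that $\|u^k\|$ is bounded away from zero, and we use a standard perturbation, as in the proof of [14, Theorem 4.2]. Fix $z\in C$ and $v\in F(z)$. Along the subsequence, set
$$\tilde z^k=z+\Gamma_ku^k/\|u^k\|^2 .$$
Then $\tilde z^k\to z$, so $\tilde z^k\in U$ for large $k$, and $\langle u^k,\tilde z^k-x^k\rangle\ge0$. By (3), there are $v^k\in F(\tilde z^k)$ with $v^k\to v$. By (2), $\langle v^k,x^k-\tilde z^k\rangle\le0$. Passing to the limit gives $\langle v,\bar x-z\rangle\le0$, and Lemma 3.4 proves the claim.

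By (i) and the weak lower semicontinuity of the norm, $\|\bar x-x^0\|\le d$. Hence $\bar x=p$, and the whole bounded sequence converges weakly to $p$. Finally,
$$\|x^k-p\|^2=\|x^k-x^0\|^2-d^2-2\langle x^k-p,p-x^0\rangle,$$
and the upper limit of the right-hand side is nonpositive. □

*Remark 3.10.* (i) If $\operatorname{diam}C\le D$, apply the theorem after the substitution $x=x^0+D\xi$. The accuracy in part (ii) becomes $\varepsilon(GD+LD^2)$, and the constants depend only on $r/D$.

(ii) An unbounded $C$ can be treated if linear steps are available on $C'=C\cap B(x^0,D)$ for some $D>\operatorname{dist}(x^0,Sol(EPs))$. Let $\bar x$ solve the problem on $C'$, and choose $p\in Sol(EPs)$ with $\|p-x^0\|<D$. Then $f(\bar x,p)\le0$. For $z\in C$ and small $\theta>0$, convexity gives
$$0\le f(\bar x,p+\theta(z-p))\le\theta f(\bar x,z).$$
So the solution set on $C'$ is $Sol(EPs)\cap B(x^0,D)$. Under $\mathcal T_1$–$\mathcal T_4$, Algorithm 3.2 applied to $C'$ therefore converges strongly to $P_{Sol(EPs)}(x^0)$, with the gap estimate referring to $C'$.

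## 4. Algorithm for multivalued variational inequality

Keep $C$ and $U$ as in Section 3, with $\operatorname{diam}C\le1$. For $\Phi:U\to2^{\mathrm H}$, consider

$$(MVIPs)\qquad\text{Find }p\in C\text{ and }u_p\in\Phi(p)\text{ such that }\langle u_p,z-p\rangle\ge0\quad\forall z\in C.$$

The set of all such points $p$ is denoted by $Sol(MVIPs)$.

**Algorithm 4.1.** Run Algorithm 3.2, including its procedures, with $\Phi$ in place of $F$.

The assumptions are as follows.

$\mathcal A_1$. The values of $\Phi$ are nonempty, convex and weakly compact.

$\mathcal A_2$. $\Phi$ is pseudomonotone and $L$-Lipschitz on $U$, where $L>0$.

$\mathcal A_3$. If $x^k\in C$, $x^k\rightharpoonup\bar x$, $u^k\in\Phi(x^k)$ and $u^k\to0$, then $0\in\Phi(\bar x)$.

The weak continuity hypothesis of [14, Theorem 4.2] implies $\mathcal A_3$.

**Theorem 4.2.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let $G=\sup\{\|u\|:u\in\Phi(x),\ x\in C\}$. For every $\varepsilon\in(0,1/2]$, Algorithm 4.1 produces $x^k\in C$ and $u^k\in\Phi(x^k)$ with*
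$$\langle u^k,z-x^k\rangle\ge-\varepsilon(G+L)\quad\forall z\in C$$
*after $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ linear steps, where the constant depends only on $r$. If $\mathcal A_3$ also holds, then $x^k\to P_{Sol(MVIPs)}(x^0)$ strongly.*

*Proof.* Define $f(x,y)=\max_{u\in\Phi(x)}\langle u,y-x\rangle$. The function $f(x,\cdot)$ is a translate of the support function of $\Phi(x)$. It is convex and continuous, and its subdifferential at $x$ is $\Phi(x)$. Hence $\mathcal T_2$ and $\mathcal T_3$ hold with $F=\Phi$.

If $f(x,y)\ge0$, then $\langle u,y-x\rangle\ge0$ for some $u\in\Phi(x)$, and (2) gives $f(y,x)\le0$. This proves $\mathcal T_1$. Also, $\mathcal A_3$ implies $\mathcal T_4$.

Both $C$ and $\Phi(p)$ are convex and weakly compact, so the minimax theorem [17] gives
$$\min_{z\in C}f(p,z)=\max_{u\in\Phi(p)}\min_{z\in C}\langle u,z-p\rangle .$$
Thus $Sol(EPs)=Sol(MVIPs)$, and Theorem 3.9 applies. □

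## 5. An example: optimality of the exponent

We close with an example showing that the number of linear steps in Theorem 3.9 is optimal up to the logarithmic factor, even for a known linear monotone operator. The proof adapts the sparsity argument of Jaggi [12] and is included for completeness.

**Example 5.1.** Let $\mathrm H=\ell_2\times\ell_2$, and let $\mathbb B$ be the closed unit ball of $\ell_2$. Define
$$F(\xi,\zeta)=(\zeta,-\xi),\qquad f(x,y)=\langle F(x),y-x\rangle .$$
For an integer $N\ge1$ and orthonormal vectors $e_0,\dots,e_{4N+3}\in\ell_2$, put
$$\Delta=\operatorname{conv}\{e_0,\dots,e_{4N+3}\},\qquad C=\Delta\times\mathbb B,\qquad x^0=(e_0,0).$$
The operator $F$ is a monotone linear isometry. Hence $\mathcal T_1$–$\mathcal T_4$ hold for every $r>0$, with $L=1$, $G\le\sqrt2$ and $\operatorname{diam}C\le D:=\sqrt6$.

**Theorem 5.2.** *Consider a deterministic method that knows $f$ and $x^0$, accesses $C$ through at most $N$ exact linear steps, and returns a point of $C$. There are a set $C$ as in Example 5.1 and valid answers to the linear steps for which the returned point $x$ satisfies*
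$$\operatorname{Gap}(x)\ge\frac1{2\sqrt{N+1}} .$$

*Proof.* We may assume that exactly $N$ queries are made. Let $(w_t,w_t')$ be the $t$-th query. Choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $w_1,\dots,w_t$. Answer with the first minimizer of $\langle w_t,\cdot\rangle$ among $e_0,\dots,e_t$, paired with a minimizer of $\langle w_t',\cdot\rangle$ on $\mathbb B$.

When the method returns $x=(\xi,\zeta)$, complete the orthonormal system by vectors $e_{N+1},\dots,e_{4N+3}$ orthogonal to $\xi$ and to all the $w_t$. For $j\ge t$ we have $\langle w_t,e_j\rangle=0=\langle w_t,e_t\rangle$. Thus every answer is an exact minimizer over the final set $C$.

Since $\xi\in\Delta$ is orthogonal to $e_j$ for $j>N$, it belongs to $\operatorname{conv}\{e_0,\dots,e_N\}$. Hence $\|\xi\|\ge(N+1)^{-1/2}$. The barycentre $\bar e$ of $\Delta$ has norm $\frac12(N+1)^{-1/2}$. Therefore
$$\operatorname{Gap}(x)=\max_{(\xi',\zeta')\in C}\big(\langle\xi,\zeta'\rangle-\langle\zeta,\xi'\rangle\big)\ge\|\xi\|-\|\bar e\|\ge\frac1{2\sqrt{N+1}} . \qquad\square$$

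In this example $GD+LD^2<10$. A deterministic method that guarantees $\operatorname{Gap}\le\varepsilon(GD+LD^2)$ must therefore use at least $(20\varepsilon)^{-2}-1$ linear steps in the worst case.

We do not know whether the logarithmic factor in Theorem 3.9 can be removed, or whether the exponent $2$ remains attainable when $f$ is pseudomonotone only on $C$ itself.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems 31, 2018.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

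[5] R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640, 2026.

[6] R. Díaz Millán, O. P. Ferreira, and J. Ugon, *Extragradient method with feasible inexact projection to variational inequality problem*, Comput. Optim. Appl. **89** (2024), 459–484.

[7] B. V. Dinh, T. T. H. Thanh, B. T. Tuyen, and J.-S. Chen, *The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces*, Optim. Lett. (2026). https://doi.org/10.1007/s11590-026-02328-3

[8] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[9] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. **3** (1956), 95–110.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[11] N. He and Z. Harchaoui, *Semi-proximal mirror-prox for nonsmooth composite minimization*, Advances in Neural Information Processing Systems 28, 2015.

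[12] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proceedings of the 30th International Conference on Machine Learning, 2013, 427–435.

[13] A. Juditsky and A. Nemirovski, *Solving variational inequalities with monotone operators on domains given by linear minimization oracles*, Math. Program. **156** (2016), 221–256.

[14] N. M. Khoa and T. V. Thang, *Approximate projection algorithms for solving equilibrium and multivalued variational inequality problems in Hilbert space*, Bull. Korean Math. Soc. **59** (2022), no. 4, 1019–1044.

[15] I. V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, Berlin, 2001.

[16] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonomika i Matematicheskie Metody **12** (1976), 747–756.

[17] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

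[18] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.
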